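# A Short Convergence Proof for a Self-Adaptive Tseng-Type Algorithm for the Split Problem of Fixed Points and Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu and Liou proposed a Tseng-type algorithm for a split problem involving two Lipschitz pseudocontractive operators and two Lipschitz, weakly sequentially continuous pseudomonotone operators. We give a short, self-contained proof that, for their whole range of parameters, the iterates converge weakly to a solution whenever one exists. One inequality controls all four inner steps, and one argument on a line segment identifies the weak cluster points. Pseudomonotonicity is needed only on the constraint sets. As in the original proof, the iterates must be well defined, and the Lipschitz bounds must hold at the points where the operators are evaluated. An example shows that the latter requirement cannot be dropped.

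**Keywords:** split problem; Tseng's method; Ishikawa iteration; pseudomonotone operator; weak convergence

## 1. Introduction

Given a nonempty closed convex subset $C$ of a real Hilbert space $H$ and an operator $\phi$, the associated variational inequality asks for a point $p\in C$ with

$$\langle \phi(p),x-p\rangle\ge 0\quad\text{for all }x\in C. \tag{1}$$

We write $\mathrm{Sol}(C,\phi)$ for the set of such points.

For monotone Lipschitz $\phi$, Korpelevich's extragradient method [1] solves (1) with two projections per iteration. Tseng's method [2] needs only one:

$$y^k=\mathrm{proj}_C[x^k-\gamma\phi(x^k)],\qquad x^{k+1}=y^k+\gamma[\phi(x^k)-\phi(y^k)]. \tag{2}$$

Vuong [3] proved weak convergence of the extragradient method for Lipschitz, pseudomonotone, weakly sequentially continuous operators. Boţ, Csetnek and Vuong [4] did the same for (2), allowing relaxation and self-adaptive step-sizes. For fixed points of Lipschitz pseudocontractive operators, the classical scheme is Ishikawa's [5].

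Now let $A$ be a bounded linear operator between two Hilbert spaces. Zhu and Liou [6] studied the split problem of finding a point of

$$\Gamma=\{x\in \mathrm{Fix}(S)\cap \mathrm{Sol}(C,f):\ Ax\in \mathrm{Fix}(T)\cap \mathrm{Sol}(Q,g)\}, \tag{3}$$

where $S,T$ are pseudocontractive and $f,g$ are pseudomonotone. The choice $f=0$, $g=0$ gives a split fixed point problem [7]. Taking $S$ and $T$ to be identities gives the split variational inequality problem [8].

Their algorithm combines two Ishikawa steps with two relaxed Tseng steps. Its convergence proof [6, Theorem 1], the only one known to us, runs through forty-two numbered formulas. It also quotes four lemmas: an estimate for the Ishikawa step, Minty's lemma, a demiclosedness principle and Opial's lemma. We prove the theorem without quoting any of them, by means of two observations.

- **The Ishikawa and Tseng steps obey the same inequality.** That inequality (Lemma 1) is the one underlying the hybrid proximal extragradient method of Solodov and Svaiter [9]. The estimates it yields are known separately: see [4, Proposition 3.1] for Tseng's step, and [5] or [10, Lemma 2.6] for Ishikawa's. Here a one-line identity replaces Ishikawa's computation.
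- **Weak cluster points can be identified on a segment.** The usual argument [3,4,6] distinguishes whether $\phi$ vanishes at the cluster point, extracts a further subsequence, and perturbs the test point by $\epsilon_k\phi(y^k)/\|\phi(y^k)\|^2$. It then uses weak lower semicontinuity of the norm and Minty's lemma. We instead apply pseudomonotonicity at a single point of a segment (Lemma 2). Moving along a segment is Minty's device [11], but we have not seen it used to remove the perturbation. Since the segment lies in the constraint set, pseudomonotonicity outside that set becomes unnecessary.

The remaining ingredients are standard and are proved where they occur. They are the step-size bound [4, Remark 3.4], the Landweber-type estimate linking the two spaces [8,12], and Opial's uniqueness argument [13].

The proof in [6] tacitly assumes that $T$ is defined, and that $g$ is Lipschitz, at the points where the algorithm evaluates them. We state both requirements explicitly; see Remark 2 and Example 1.

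## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\rightharpoonup$ denote weak convergence. An operator $\phi:K\to H$ is called

- *monotone* if $\langle\phi(x)-\phi(y),x-y\rangle\ge0$ for all $x,y\in K$;
- *pseudomonotone* if $\langle\phi(y),x-y\rangle\ge0$ implies $\langle\phi(x),x-y\rangle\ge0$ for all $x,y\in K$;
- *weakly sequentially continuous* if $x^k\rightharpoonup x$ in $K$ implies $\phi(x^k)\rightharpoonup\phi(x)$.

An operator $S:K\to K$ is *pseudocontractive* if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\|(I-S)x-(I-S)y\|^2\quad\text{for all }x,y\in K.$$
Expanding the squares shows that this means exactly that $I-S$ is monotone. Its fixed point set is $\mathrm{Fix}(S)$.

The projection onto $K$ is nonexpansive and satisfies

$$\langle z-\mathrm{proj}_K[z],\ \mathrm{proj}_K[z]-x\rangle\ge0\qquad(z\in H,\ x\in K). \tag{4}$$

**Lemma 1.** *Let $a,b,c,p\in H$, $\theta\in[0,1]$ and $\rho,\eta\ge0$ satisfy*

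$$\|c-b\|\le\rho\|a-b\|,\qquad \langle a-c,b-p\rangle\ge-\eta\|a-b\|^2. \tag{5}$$

*Then $a^+=(1-\theta)a+\theta c$ satisfies $\|a^+-a\|\le\|c-a\|\le(1+\rho)\|a-b\|$ and*

$$\|a^+-p\|^2\le\|a-p\|^2-\theta(1-\rho^2-2\eta)\|a-b\|^2. \tag{6}$$

**Proof.** The first claim is the triangle inequality. For (6), insert (5) into the identity
$$\|c-p\|^2=\|a-p\|^2-\|a-b\|^2+\|c-b\|^2-2\langle a-c,b-p\rangle$$
and use the convexity of $\|\cdot-p\|^2$. □

**Lemma 2.** *Let $\phi:K\to H$ be continuous and either (i) monotone, or (ii) pseudomonotone and weakly sequentially continuous. If $b^k\in K$, $b^k\rightharpoonup p$ and*

$$\liminf_{k\to\infty}\langle\phi(b^k),x-b^k\rangle\ge0\quad\text{for all }x\in K, \tag{7}$$

*then $p\in\mathrm{Sol}(K,\phi)$.*

**Proof.** Since $K$ is weakly closed, $p\in K$. Suppose that $\langle\phi(p),x-p\rangle<0$ for some $x\in K$. By continuity, we can fix $z=p+s(x-p)\in K$, with $0<s<1$, such that $\langle\phi(z),x-p\rangle<0$. Then
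$$\langle\phi(z),z-b^k\rangle\to s\langle\phi(z),x-p\rangle<0 .$$
In case (i), $\langle\phi(b^k),z-b^k\rangle\le\langle\phi(z),z-b^k\rangle$, so (7) fails at $z$. In case (ii), pseudomonotonicity forces $\langle\phi(b^k),z-b^k\rangle<0$ for large $k$. Hence
$$\langle\phi(b^k),x-b^k\rangle<\langle\phi(b^k),x-z\rangle\to(1-s)\langle\phi(p),x-p\rangle<0,$$
so (7) fails at $x$. □

## 3. Main Results

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Let $C\subset H_1$ and $Q,D\subset H_2$ be nonempty, closed and convex. Consider operators $S:C\to C$, $T:D\to D$, $f:H_1\to H_1$ and $g:H_2\to H_2$. The setting of [6] is $D=Q$.

**Algorithm 1** ([6]). Choose $x^0\in C$ and $\gamma_0,\tau_0>0$. For $k=0,1,\dots$, perform the following steps.

*Step 1.* Compute

$$v^k=(1-\beta_k)x^k+\beta_kS[(1-\alpha_k)x^k+\alpha_kSx^k], \tag{8}$$

$$y^k=\mathrm{proj}_C[v^k-\gamma_kf(v^k)],\qquad u^k=(1-\vartheta)v^k+\vartheta y^k+\vartheta\gamma_k[f(v^k)-f(y^k)], \tag{9}$$

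$$w^k=\mathrm{proj}_Q[Au^k-\tau_kg(Au^k)],\qquad t^k=(1-\delta)Au^k+\delta w^k+\delta\tau_k[g(Au^k)-g(w^k)], \tag{10}$$

$$q^k=(1-\zeta_k)t^k+\zeta_kT[(1-\lambda_k)t^k+\lambda_kTt^k]. \tag{11}$$

*Step 2.* Set

$$x^{k+1}=\mathrm{proj}_C[u^k+\varepsilon A^*(q^k-Au^k)]. \tag{12}$$

*Step 3.* Reading a quotient with zero denominator as $+\infty$, set

$$\gamma_{k+1}=\min\Big\{\gamma_k,\frac{\omega\|y^k-v^k\|}{\|f(y^k)-f(v^k)\|}\Big\},\qquad \tau_{k+1}=\min\Big\{\tau_k,\frac{\mu\|w^k-Au^k\|}{\|g(w^k)-g(Au^k)\|}\Big\}. \tag{13}$$

The algorithm generates a sequence precisely when (11) makes sense, that is, when every $t^k$ lies in $D$. This is automatic if $D=H_2$. We impose the following conditions.

- **(c1)** $S$ and $T$ are pseudocontractive and Lipschitz, with constants $L_1$ and $L_2$.
- **(c2)** On $C$, the operator $f$ is pseudomonotone, weakly sequentially continuous and $\kappa_1$-Lipschitz.
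- **(c3)** On $Q$, the operator $g$ is pseudomonotone and weakly sequentially continuous. It is $\kappa_2$-Lipschitz on a set containing $Q$ and the points $Au^k$ (for instance, on $H_2$).
- **(r1)** $0<\underline\beta<\beta_k<\overline\beta<\alpha_k<\overline\alpha<1/(\sqrt{1+L_1^2}+1)$ for all $k$.
- **(r2)** $0<\underline\zeta<\zeta_k<\overline\zeta<\lambda_k<\overline\lambda<1/(\sqrt{1+L_2^2}+1)$ for all $k$.
- **(r3)** $\vartheta,\delta\in(0,1]$, $\ \omega,\mu\in(0,1)$ and $\varepsilon\in(0,1/\|A\|^2)$.

**Remark 1.** Since $v^k,y^k\in C$, rule (13) and (c2) show that $\{\gamma_k\}$ is nonincreasing and bounded below by $\min\{\gamma_0,\omega/\kappa_1\}$. Likewise, (c3) bounds the nonincreasing sequence $\{\tau_k\}$ below by $\min\{\tau_0,\mu/\kappa_2\}$. Both limits are positive, so $\gamma_k/\gamma_{k+1}\to1$ and $\tau_k/\tau_{k+1}\to1$.

**Theorem 1.** *Assume (c1)–(c3), (r1)–(r3) and $\Gamma\ne\emptyset$. Then any sequence $\{x^k\}$ generated by Algorithm 1 converges weakly to a point of $\Gamma$.*

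**Proof.** Fix $x^*\in\Gamma$. We first check that each of (8)–(11) is an instance of Lemma 1.

*The Ishikawa steps.* For (8), take $p=x^*$ and
$$a=x^k,\quad b=(1-\alpha_k)a+\alpha_kSa,\quad c=(1-\alpha_k)a+\alpha_kSb,\quad\theta=\beta_k/\alpha_k\in(\underline\beta,1).$$
Then $a^+=v^k$, $\ c-b=\alpha_k(Sb-Sa)$ and $a-c=\alpha_k(a-Sb)$. Since $I-S$ is monotone and vanishes at $x^*$,
$$\langle a-Sb,b-x^*\rangle=\langle b-Sb,b-x^*\rangle+\alpha_k\langle a-Sa,a-x^*\rangle-\|a-b\|^2\ge-\|a-b\|^2 .$$
So (5) holds with $\rho=\alpha_kL_1$ and $\eta=\alpha_k$. The upper bound in (r1) is the positive root of $1-L_1^2s^2-2s$, whence $1-\rho^2-2\eta\ge1-L_1^2\overline\alpha^2-2\overline\alpha>0$. Step (11) is identical, with $T,t^k,Ax^*,\lambda_k,\zeta_k$ in place of $S,x^k,x^*,\alpha_k,\beta_k$.

*The Tseng steps.* For (9), take $p=x^*$ and
$$a=v^k,\quad b=y^k,\quad c=b+\gamma_k[f(a)-f(b)],\quad\theta=\vartheta .$$
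Then $a^+=u^k$, and (4) gives

$$\langle a-c,b-x\rangle\ge\gamma_k\langle f(b),b-x\rangle\quad\text{for all }x\in C. \tag{14}$$

At $x=x^*$ the right side is nonnegative, because $x^*\in\mathrm{Sol}(C,f)$ and $f$ is pseudomonotone. Together with (13), this gives (5) with $\eta=0$ and $\rho=\omega\gamma_k/\gamma_{k+1}\to\omega<1$. Step (10) is identical, with $Q,g,Au^k,w^k,Ax^*,\tau_k,\delta,\mu$ in place of $C,f,v^k,y^k,x^*,\gamma_k,\vartheta,\omega$.

*Descent.* The values of $\|a-b\|$ in the four steps are
$$r_{1,k}=\alpha_k\|x^k-Sx^k\|,\quad r_{2,k}=\|v^k-y^k\|,\quad r_{3,k}=\|Au^k-w^k\|,\quad r_{4,k}=\lambda_k\|t^k-Tt^k\|.$$
By (6), there is $\sigma>0$ such that, for all large $k$,
$$\begin{aligned}\|u^k-x^*\|^2&\le\|x^k-x^*\|^2-\sigma(r_{1,k}^2+r_{2,k}^2),\\ \|q^k-Ax^*\|^2&\le\|Au^k-Ax^*\|^2-\sigma(r_{3,k}^2+r_{4,k}^2).\end{aligned}$$
Since $\mathrm{proj}_C$ is nonexpansive and $\varepsilon\|A\|^2\le1$, formula (12) yields
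$$\begin{aligned}\|x^{k+1}-x^*\|^2&\le\|u^k-x^*\|^2+2\varepsilon\langle q^k-Au^k,Au^k-Ax^*\rangle+\varepsilon\|q^k-Au^k\|^2\\&=\|u^k-x^*\|^2+\varepsilon\big(\|q^k-Ax^*\|^2-\|Au^k-Ax^*\|^2\big)\\&\le\|x^k-x^*\|^2-\sigma(r_{1,k}^2+r_{2,k}^2)-\varepsilon\sigma(r_{3,k}^2+r_{4,k}^2).\end{aligned}$$
Thus $\|x^k-x^*\|$ converges for every $x^*\in\Gamma$, and all four $r_{i,k}$ tend to $0$. By the first claim of Lemma 1, so do $v^k-x^k$, $u^k-v^k$ and $t^k-Au^k$.

*Cluster points.* The bounded sequence $\{x^k\}$ has a weak cluster point. Let $p$ be any such point. Along a subsequence, $x^k,y^k\rightharpoonup p$ and $w^k,t^k\rightharpoonup Ap$.

In (14) we have $\|a-c\|\le(1+\rho)r_{2,k}\to0$, while $\{y^k\}$ is bounded and $\inf_k\gamma_k>0$. So (7) holds for $f$ and $y^k$ on $C$, and in the same way for $g$ and $w^k$ on $Q$. Lemma 2(ii) gives $p\in\mathrm{Sol}(C,f)$ and $Ap\in\mathrm{Sol}(Q,g)$.

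Since $\alpha_k>\underline\beta$, we also have $(I-S)x^k\to0$. Lemma 2(i) gives $p\in\mathrm{Sol}(C,I-S)$, and the test point $Sp$ yields $-\|p-Sp\|^2\ge0$, so $Sp=p$. The same argument for $T$ and $t^k$ on $D$ gives $T(Ap)=Ap$. Hence $p\in\Gamma$.

Finally, let $p,p'$ be two weak cluster points. Both lie in $\Gamma$, so $\|x^k-p'\|^2-\|x^k-p\|^2$ converges, and therefore so does $\langle x^k,p-p'\rangle$. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$. Thus $p=p'$ and $x^k\rightharpoonup p$. □

Taking $S=I$, $T=I$ and $D=H_2$ gives the result for split variational inequalities.

**Corollary 1.** *Run (9), (10), (12) and (13) with $v^k=x^k$ and $q^k=t^k$. Assume (c2), (c3), (r3), and that $\Gamma_1=\{x\in\mathrm{Sol}(C,f):Ax\in\mathrm{Sol}(Q,g)\}$ is nonempty. Then $\{x^k\}$ converges weakly to a point of $\Gamma_1$.*

**Remark 2.** Theorem 1 omits two hypotheses of [6]: that $L_1,L_2>1$, and that $f,g$ are pseudomonotone on the whole spaces.

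The wording of (c3) also differs. The printed condition in [6] mentions Lipschitz continuity only on $Q$, but Remark 1 there applies it to the pair $(Au^k,w^k)$. That step is valid if $Au^k\in Q$ for all $k$, as the notation $A:C\to Q$ of [6] suggests, or if $g$ is Lipschitz on $H_2$. Our (c3) covers both readings. In general, however, $u^k$ can leave $C$ and $Au^k$ can leave $Q$. The next example, which plays no part in the proof, shows that Lipschitz continuity on $Q$ alone is then insufficient.

**Example 1.** Let $H_1=H_2=\mathbb R^2$ and $C=Q=D=\mathbb R\times\{0\}$. Let $A,S,T$ be identities, and put
$$f(s_1,s_2)=(s_1+s_2,\,-s_1),\qquad g(s_1,s_2)=\big((1+16s_2^2)s_1,\,0\big).$$
The operator $f$ is linear and monotone. The operator $g$ is continuous on $\mathbb R^2$ and $1$-Lipschitz on $Q$. It is pseudomonotone on $\mathbb R^2$, being a positive function times a monotone operator. Moreover, $\Gamma=\{0\}$.

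Take $\vartheta=\delta=\tau_0=1$, $\gamma_0=\mu=\varepsilon=\frac12$, $\omega=\frac34$ and $x^0=(4,0)$. Since $\omega/\sqrt2>\frac12$, we have $\gamma_k=\frac12$ throughout. If $x^k=(a_k,0)$ with $a_k>0$, set $e=\frac34a_k$ and $h=1+a_k^2$. Then
$$u^k=(e,-\tfrac14a_k),\qquad w^k=((1-\tau_kh)e,\,0),\qquad q^k=t^k=((1-\tau_k+\tau_k^2h)e,\,0)\in Q .$$
As $\tau_k\le1$, we obtain $a_{k+1}=\frac12(2-\tau_k+\tau_k^2h)e\ge\frac38\tau_k^2a_k^3$. Also $\|w^k-u^k\|\ge\tau_khe$ and $\|g(w^k)-g(u^k)\|\le2he$, so $\tau_{k+1}\ge\tau_k/4$. Therefore
$$\tau_{k+1}a_{k+1}\ge\tfrac3{32}(\tau_ka_k)^3 .$$
Starting from $\tau_0a_0=4$, induction gives $a_k\ge\tau_ka_k\ge4(3/2)^k$. The iterates are well defined but unbounded.

## 4. Application to Split Pseudoconvex Optimization and Fixed Point Problems

Let $H_1=\mathbb R^n$ and $H_2=\mathbb R^m$. A differentiable function $F$ is *pseudoconvex* on $C$ if, for $x,y\in C$, the inequality $\langle\nabla F(x),y-x\rangle\ge0$ implies $F(y)\ge F(x)$. Its gradient need not be pseudomonotone outside $C$, so the weaker conditions (c2) and (c3) are useful here. The following lemma is classical (cf. [14]).

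**Lemma 3.** *If $F$ is pseudoconvex on $C$, then $\mathrm{Sol}(C,\nabla F)=\operatorname{argmin}_CF$ and $\nabla F$ is pseudomonotone on $C$.*

**Proof.** The equality follows from the definition and the first-order optimality condition. Suppose that $x,y\in C$ satisfy $\langle\nabla F(x),y-x\rangle\ge0>\langle\nabla F(y),y-x\rangle$. Then $F(x)\le F(y)$, and $F$ exceeds $F(y)$ somewhere on the segment $[x,y]$. Its maximum over the segment is thus attained at a point $z\ne x,y$ with $F(z)>F(y)$. There $\langle\nabla F(z),y-z\rangle=0$, so $F(y)\ge F(z)$, a contradiction. □

**Theorem 2** (cf. [6, Theorem 2])**.** *Let $F:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^m\to\mathbb R$ have Lipschitz gradients and be pseudoconvex on $C$ and $Q$, respectively. Assume (c1), (r1)–(r3), and that*
$$\Gamma_2=\{x\in\mathrm{Fix}(S)\cap\operatorname{argmin}_CF:\ Ax\in\mathrm{Fix}(T)\cap\operatorname{argmin}_QG\}$$
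*is nonempty. Then any sequence generated by Algorithm 1 with $f=\nabla F$ and $g=\nabla G$ converges to a point of $\Gamma_2$.*

**Proof.** Weak and strong convergence coincide in finite dimensions. By Lemma 3, conditions (c2) and (c3) hold and $\Gamma=\Gamma_2$. Apply Theorem 1. □

## 5. Concluding Remarks

With its domain requirements made explicit, the theorem of Zhu and Liou follows from two elementary lemmas. Lemma 1 treats the Ishikawa and Tseng steps together, and Lemma 2 handles all four limit conditions. Lemma 2 does not refer to the algorithm, so it can replace the perturbation argument in other proofs that reach (7) under the same assumptions on the operator.
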